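\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dE}{\delta_{\text{E}}}
\newcommand{\djE}{\delta_{j\text{E}}}

\begin{document}

\title{On the Secure Capacity of the Y-, RY- and X-Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the secret message capacity regions found by Agarwal, Cardone and Fragouli for three networks that carry two unicast sessions.
The links are independent erasure channels with public state feedback, the relays have no private randomness, and a single unknown link is wiretapped.
One argument covers the three networks.
The converse attaches two entropies to each link and obtains the constraints of the linear programs directly in terms of them.
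The achievability runs the same linear code on every link, and reduces strong secrecy, for any fixed packet size, to the rank of two matrices.
\end{abstract}

\section{Introduction}
A relay that cannot generate randomness must protect messages with random packets received from other nodes.
Such packets compete with the messages for transmission time.
Which secure rates remain possible when two unicast sessions share the relay?

Agarwal, Cardone and Fragouli~\cite[Theorems 1--3]{ACF} answered this question for three networks of erasure channels with public state feedback and one wiretapped link.
The two sessions merge in the Y-network, split in the Reverse Y (RY)-network, and first merge and then split in the X-network.
Each capacity region is described by a Linear Program (LP).
The converse in~\cite{ACF} occupies four appendices: it establishes a seven-part lemma, expresses the LP variables through sums of per-slot entropies, and verifies nineteen families of constraints, network by network.
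The schemes use Maximum Distance Separable (MDS) codes to expand randomness, to extract keys and to expand keys. They are analyzed through expected packet counts, with concentration and key extraction referred to earlier work.

We prove the same three results by a single shorter argument.
For a link with legitimate output $Y^n$ and wiretapped output $Z^n$, consider the normalized entropies $u$ of $Y^n$ and $v$ of $(Y^n,Z^n)$, given the messages and the erasures.
They measure the randomness that the link \emph{delivers} and the randomness that it \emph{spends}.
In these coordinates every link of every network has the same three constraints.
Two are counting bounds, and the third is the chain of inequalities~\eqref{eq:chain} below.
For the achievability, the sender adds to the message a linear image of all the random packets that were acknowledged.
No key is extracted, and no MDS code or large field is needed.
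Beyond basic properties of entropy, we use only Fano's inequality and the Chernoff bound.

\noindent{\bf Related Work.}
The problem descends from the wiretap channel~\cite{Wyner}, key agreement by public discussion~\cite{Maurer} and secure network coding~\cite{CaiYeung}.
Czap \emph{et al.}~\cite{Czap} solved the single erasure link. The strategy of first sending random packets, and then repeating each encrypted packet until it is acknowledged, is theirs.
Papadopoulos \emph{et al.}~\cite{Line} solved the line network with limited randomness, by tracking the randomness passed from node to node and by mixing coded and repeated random packets.
Our code keeps the transmission schedule of~\cite{Line,ACF}.
The three regions are restated in~\cite{ACF2}; we know of no earlier proof other than that of~\cite{ACF}.

Our converse relies on a known entropy inequality, Lemma~\ref{lem:leak}, whose proof we include.
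It appears in~\cite[Lemma 1]{GKY}, where it is attributed to~\cite{YK}; see also~\cite{VMA}.
Yang \emph{et al.}~\cite{YKPS} applied a Gaussian counterpart, with and without conditioning on the message, to the multi-antenna wiretap channel with delayed state information.
They also masked the message with a linear image of the noise heard by the receiver, and established secrecy through ranks.
Finally, on the shared link of the RY- and X-networks, our passage from $(u,v)$ to the LP variables is essentially the substitution made in~\cite{ACF}.
What we contribute is the reduction of all three theorems, in both directions, to one brief analysis of a single link.

\noindent{\bf Paper Organization.}
Section~\ref{sec:model} fixes the model and states the capacity regions.
Section~\ref{sec:proof} proves the achievability and the converse, and then solves the LPs.
Section~\ref{sec:concl} contains closing remarks.
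Two short calculations are placed in the appendices.

\section{System Model and Main Results}
\label{sec:model}
\noindent{\bf Notation.}
We write $[1:m]=\{1,\dots,m\}$ and $Y^i=(Y_1,\dots,Y_i)$.
The packet alphabet $\F_q^L$ is fixed and arbitrary, and we identify it with the field $\F$ of $q^L$ elements.
Logarithms have base $|\F|$, so entropies are counted in packets.

The links of the three networks are numbered as follows, where $\mathsf{S}$, $\mathsf{M}$ and $\mathsf{D}$ stand for source, relay and destination.
\begin{center}
\begin{tabular}{cccc}
\toprule
Link & Y & RY & X\\
\midrule
1 & $\mathsf{S}_1\to\mathsf{M}$ & $\mathsf{M}\to\mathsf{D}_1$ & $\mathsf{S}_1\to\mathsf{M}_1$\\
2 & $\mathsf{S}_2\to\mathsf{M}$ & $\mathsf{M}\to\mathsf{D}_2$ & $\mathsf{S}_2\to\mathsf{M}_1$\\
3 & $\mathsf{M}\to\mathsf{D}$ & $\mathsf{S}\to\mathsf{M}$ & $\mathsf{M}_1\to\mathsf{M}_2$\\
4 & & & $\mathsf{M}_2\to\mathsf{D}_1$\\
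5 & & & $\mathsf{M}_2\to\mathsf{D}_2$\\
\bottomrule
\end{tabular}
\end{center}
For $s\in[1:2]$, the message $W_s$ is uniform on $\F^{N_s}$ and travels at rate $R_s$ from $\mathsf{S}_s$ (or $\mathsf{S}$) to $\mathsf{D}_s$ (or $\mathsf{D}$).
Put $W=W_3=(W_1,W_2)$, $W_4=W_1$ and $W_5=W_2$, so that $W_j$ is the traffic of link $j$.
Accordingly, $R_3=R_1+R_2$, $R_4=R_1$ and $R_5=R_2$, and similarly for $N_j$.

In slot $i\in[1:n]$, link $j$ has input $X_{ji}\in\F$.
Its receiver observes $Y_{ji}$, which is an erasure with probability $\delta_j$ and equals $X_{ji}$ otherwise.
An eavesdropper on this link observes $Z_{ji}$, defined in the same way with erasure probability $\djE$.
We assume $\delta_j<1$ and $\djE>0$, as is needed for the LPs of~\cite{ACF} to be defined.
Let $P_i$ list all the erasure indicators of slot $i$, and call $P=P^n$ the \emph{erasure pattern}.
The indicators of the legitimate receivers, denoted by $F_i$, become public at the end of the slot.

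In the Y- and X-networks, source $\mathsf{S}_s$ has unlimited private randomness $\Theta_s$.
In the RY-network, the source may generate private randomness $\Theta$ with $H(\Theta)\le nD_0$.
The relays have none.
The messages, the private random variables and the individual erasure indicators are mutually independent.

\begin{defin}
In an $(N_1,N_2,n,\epsilon)$ scheme, the packet sent by a source in slot $i$ is a function of its messages, its private randomness and $F^{i-1}$.
A packet sent by a relay is a function of its observations before slot $i$ and of $F^{i-1}$.
Each of $W_1,W_2$ is estimated from the channel outputs of its destination with error probability below $\epsilon$, and
\begin{equation}
I(W;Z_j^n,F^n)<\epsilon\quad\text{for every link } j.
\label{eq:secrecy}
\end{equation}
The secret message capacity region consists of the non-negative pairs $(R_1,R_2)$ that admit, for every $\epsilon>0$, such a scheme with $N_s/n>R_s-\epsilon$ for $s\in[1:2]$.\footnote{This is the usual rate condition, as in~\cite{Czap}. In~\cite{ACF} it is printed with the opposite sign of $\epsilon$. We read this as a misprint, since the regions stated there include their boundary.}
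\end{defin}

For each link define
\begin{equation*}
\sigma_j=\frac{(1-\delta_j)\djE}{1-\delta_j\djE},
\quad\text{so that}\quad
1-\sigma_j=\frac{1-\djE}{1-\delta_j\djE}
\end{equation*}
and $0<\sigma_j\le\djE$.
The three theorems of~\cite{ACF} can then be stated together.

\begin{thm}[Agarwal, Cardone and Fragouli]
\label{thm:main}
For each of the three networks above, a non-negative pair $(R_1,R_2)$ lies in the secret message capacity region if and only if there are $k_j,e_j\ge0$ such that the numbers
\begin{equation}
u_j=e_j+\frac{k_j}{\djE},\qquad v_j=e_j+\frac{k_j}{\sigma_j}
\label{eq:uv}
\end{equation}
satisfy, on every link $j$,
\begin{subequations}
\label{eq:LP}
\begin{align}
(1-\sigma_j)R_j&\le\sigma_jv_j, \label{eq:sec}\\
R_j+u_j&\le1-\delta_j, \label{eq:time}\\
v_j&\le d_j, \label{eq:rand}
\end{align}
\end{subequations}
where:
\begin{itemize}
\item for the Y-network, $d_1=d_2=\infty$, $d_3=u_1+u_2$, and $e_j=0$ for all $j$;
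\item for the RY-network, $d_3=D_0$, $d_1=d_2=u_3$, and $e_j=0$ for $j\ne3$;
\item for the X-network, $d_1=d_2=\infty$, $d_3=u_1+u_2$, $d_4=d_5=u_3$, and $e_j=0$ for $j\ne3$.
\end{itemize}
\end{thm}

These are exactly the LPs of~\cite{ACF}, where $e_3$ is called $e$.
Indeed, \eqref{eq:sec} is the security constraint there, because $\sigma_jv_j=k_j+\sigma_je_j$.
Dividing~\eqref{eq:time} by $1-\delta_j$ gives the time constraint, and~\eqref{eq:rand} is the randomness constraint $k_j\le(d_j-e_j)\sigma_j$.
In all cases $d_j$ is the supply of the sender of link $j$: its private randomness rate if it is a source, and the sum of $u$ over its incoming links if it is a relay.

\section{Secure Capacity Characterization}
\label{sec:proof}
We now prove Theorem~\ref{thm:main}.
The index $j$ is dropped whenever only one link is involved.

\subsection{Achievability}
Fix $\theta\in(0,1)$, which will tend to $1$ at the end.

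\subsubsection{A single link}
The next lemma sends a message securely and also supplies the receiver with randomness.
This randomness need not be secret, since only one link is wiretapped.

\begin{lem}
\label{lem:code}
Let $R,k,e\ge0$ satisfy~\eqref{eq:sec} and~\eqref{eq:time}, with $u,v$ as in~\eqref{eq:uv}.
Let the sender hold a message $w\in\F^N$ and a uniform vector $U\in\F^K$, where $N\le\theta^2nR$ and $K\ge\lfloor nv\rfloor$.
There are an $n$-slot code and a set of \emph{good} erasure patterns of the link, of probability $1-2^{-\Omega(n)}$, such that for each good pattern:
\begin{enumerate}
\item[(i)] for every $w$, the receiver obtains from $Y^n$ both $w$ and a uniform vector $V$ of fixed length $m\ge\theta nu$;
\item[(ii)] the distribution of $Z^n$ does not depend on $w$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m_1=\lceil\theta nk/\dE\rceil$, $m_2=\lceil\theta ne\rceil$ and $m=m_1+m_2$.
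The code is specified by row vectors $a_1,a_2,\ldots\in\F^K$ and a matrix $G\in\F^{N\times m}$.
The packets $a_1U,a_2U,\dots$ are called \emph{pads} and are used in this order.
Time is divided into \emph{rounds}, each of which ends as soon as the receiver gets a packet.
\begin{itemize}
\item In the first $m_1$ rounds, send a new pad in every slot.
\item In each of the next $m_2$ rounds, repeat one new pad. Let $V$ be the vector of all $m$ pads that the receiver now has; the sender knows $V$ from the feedback.
\item In each of the last $N$ rounds, repeat the next entry of the ciphertext $w+GV$.
\end{itemize}
Transmission stops after $n$ slots, and idle slots carry zero.

Let $A$ consist of the rows $a_t$ whose pads were heard by the receiver, the eavesdropper or both.
Let $V'$ be the part of $V$ that the eavesdropper missed.
Let $G'$ be the submatrix of $G$ whose columns correspond to $V'$ and whose rows correspond to the ciphertext entries that she heard.
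Call the pattern good if all rounds end within $n$ slots and each of $A$ and $G'$ has linearly independent rows.
Appendix~\ref{app:count} counts rows and columns to show that, for some choice of the $a_t$ and $G$, this has probability $1-2^{-\Omega(n)}$.

Fix a good pattern and $w$.
Then $AU$ is uniform, and hence so is its subvector $V$.
The receiver finds $w$ by subtracting $GV$, which proves (i).
The vector $AU$ consists of $V'$ and of the eavesdropper's pads.
Thus her pads are uniform and, given them, $V'$ is still uniform.
Her ciphertext entries equal $G'V'$ plus a function of $w$ and her pads, so they too are uniform given her pads.
The pads and ciphertext entries that she hears are therefore jointly uniform, whatever $w$ is.
Together with the pattern they determine $Z^n$, which proves (ii).
\end{proof}

\subsubsection{The three networks}
Take a solution of~\eqref{eq:LP} and let $N_s=\lfloor\theta^4nR_s\rfloor$ for $s\in[1:2]$.
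The \emph{depth} $\ell\in\{0,1,2\}$ of a link is the number of links that precede it on a path from a source.
Operate the links in order of depth.
Link $j$ sends $W_j$ by Lemma~\ref{lem:code} with parameters $\theta^\ell(R_j,k_j,e_j)$.
These still satisfy~\eqref{eq:sec} and~\eqref{eq:time}, and $N_j\le\theta^{2+\ell}nR_j$.

A source draws its vector $U$ of $\lfloor nv_j\rfloor$ uniform packets, as~\eqref{eq:rand} allows.
A relay concatenates the vectors $V$ of its incoming links and uses the result as $U$ on every outgoing link, replacing anything it failed to receive by zeros.
This $U$ has at least $\theta^\ell nd_j\ge\theta^\ell nv_j$ entries, as required.

Fix $W$ and good patterns on all links.
By (i) and induction on the depth, every node decodes correctly and every $U$ is uniform; when two vectors $V$ are concatenated, they are independent because they come from different sources.
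By (ii), the distribution of each $Z_j^n$ is then the same for all values of $W$.

To let the links work simultaneously, run $B$ independent copies of this scheme over $B+2$ frames of $n$ slots.
A link of depth $\ell$ serves copy $b\in[1:B]$ in frame $b+\ell$.
The probability $p$ that some link has a bad pattern in some copy is at most $5B\,2^{-\Omega(n)}$, and it bounds the error probability.
Let $W,Z_j,F,P$ now refer to the whole transmission.
Since $P$ determines $F$ and is independent of $W$,
\begin{equation*}
I(W;Z_j,F)\le I(W;Z_j\mid P)\le p\,H(W)\le p\,BnR_3 .
\end{equation*}
As $n\to\infty$ this tends to $0$, and the rates tend to $\theta^4R_sB/(B+2)$.
Taking $B$ large and $\theta$ close to $1$ completes the achievability.

\subsection{Converse}
Let $(R_1,R_2)$ lie in the capacity region, and take a corresponding scheme with $\epsilon\le1/4$.
Write $Y_j,Z_j$ for $Y_j^n,Z_j^n$, and put
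\begin{equation*}
h(\,\cdot\mid T)=\tfrac1nH(\,\cdot\mid T,P),\qquad h(\cdot)=\tfrac1nH(\,\cdot\mid P).
\end{equation*}

\noindent{\bf Step 1.}
A sender cannot foresee erasures, so each listener collects a guaranteed share of what the two collect together.
The following form of this known fact~\cite{GKY,YK} is proved in Appendix~\ref{app:leak}.

\begin{lem}
\label{lem:leak}
On every link, for $T$ constant or $T=W$,
\begin{subequations}
\begin{align}
h(Y\mid T)&\ge(\sigma/\dE)\,h(Y,Z\mid T), \label{eq:leakY}\\
h(Z\mid T)&\ge(1-\sigma)\,h(Y,Z\mid T). \label{eq:leakZ}
\end{align}
\end{subequations}
\end{lem}

Secrecy and reliability enter through
\begin{align}
h(Z_j)-h(Z_j\mid W)&\le\epsilon, \label{eq:S}\\
r_j:=h(Y_j)-h(Y_j\mid W)&\ge R_j-o(1), \label{eq:R}
\end{align}
where $o(1)$ vanishes as $\epsilon\to0$.
The left side of~\eqref{eq:S} is $I(W;Z_j,P)/n$.
The only part of $P$ not contained in $(Z_j,F^n)$ consists of the eavesdropper erasures on the other links, and these are independent of $(W,Z_j,F^n)$.
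So~\eqref{eq:S} follows from~\eqref{eq:secrecy}.

For~\eqref{eq:R}, condition on $P$.
The estimate $\hat W_j$ formed at the destinations is then a function of $Y_j$, except on links $1$ and $2$ of the Y- and X-networks.
There it also depends on $Y_{3-j}$, which is independent of $(W_j,Y_j)$ given $P$.
In either case, data processing gives
$nr_j\ge I(W_j;\hat W_j\mid P)\ge N_j-H(W_j\mid\hat W_j)$.
As $\Pr\{\hat W_j\ne W_j\}<2\epsilon$, Fano's inequality yields~\eqref{eq:R}.

\smallskip
\noindent{\bf Step 2.}
Define
\begin{equation*}
u_j=h(Y_j\mid W),\qquad v_j=h(Y_j,Z_j\mid W),
\end{equation*}
and form $d_j$ from these numbers as in Theorem~\ref{thm:main}.

\emph{Security.}
We have $h(Y,Z)=\frac1nI(W;Y,Z\mid P)+v\ge r+v$.
Hence, by~\eqref{eq:leakZ} with $T$ constant and by~\eqref{eq:S},
\begin{equation}
(1-\sigma)(r+v)\le h(Z)\le h(Z\mid W)+\epsilon\le v+\epsilon,
\label{eq:chain}
\end{equation}
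that is, $(1-\sigma)r\le\sigma v+\epsilon$.

\emph{Time.}
On average $n(1-\delta)$ packets are received, so $r+u=h(Y)\le1-\delta$.

\emph{Randomness.}
Given $(W,P)$, the pair $(Y,Z)$ is a function of the sender's private randomness if the sender is a source, and of the outputs of its incoming links if it is a relay.
By subadditivity of entropy, $v\le d$.

Moreover, \eqref{eq:leakY} with $T=W$ gives the first inequality in
\begin{equation}
(\sigma_j/\djE)\,v_j\le u_j\le v_j,
\label{eq:cone}
\end{equation}
and the second holds by definition.
All $u_j,v_j$ lie in $[0,1]$, so they converge along some sequence of schemes with $\epsilon\to0$.
By~\eqref{eq:R}, their limits satisfy~\eqref{eq:LP} and~\eqref{eq:cone}.

\smallskip
\noindent{\bf Step 3.}
Condition~\eqref{eq:cone} says that $(u_j,v_j)$ is a non-negative combination of $(1,1)$ and $(1/\djE,1/\sigma_j)$.
This is~\eqref{eq:uv}, and we may take $e_j=0$ if the first inequality of~\eqref{eq:cone} is tight.
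Each link on which Theorem~\ref{thm:main} requires $e_j=0$ either has $d_j=\infty$ or ends at a destination.
In the first case, increase $v_j$ until that inequality is tight.
In the second case, decrease $u_j$ until it is tight, noting that $u_j$ enters no supply $d$.
Both changes preserve~\eqref{eq:LP} and~\eqref{eq:cone}.
This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Explicit Evaluations}
Although the proof does not need it, the same coordinates solve the LPs.
Let
\begin{equation*}
\rho_j=\frac{1-\sigma_j}{\sigma_j},\qquad
C_j=(1-\delta_j)\djE\,\frac{1-\delta_j\djE}{1-\delta_j\djE^2},
\end{equation*}
where $C_j$ is the single-link capacity found in~\cite{Czap}.
As for the line network~\cite{Line}, let each link deliver as much randomness as it can: in order of depth, put $u_j^*=\min\{d_j^*,1-\delta_j-R_j\}$, where $d_j^*$ is formed from the $u^*$ as in Theorem~\ref{thm:main}.
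Then the capacity region of each of the three networks is the set of non-negative pairs with
\begin{equation}
R_j\le C_j\quad\text{and}\quad\rho_jR_j\le d_j^*\quad\text{on every link } j.
\label{eq:closed}
\end{equation}
To see this, note that by Step 3 the region is described by~\eqref{eq:LP} and~\eqref{eq:cone}.
These imply $u_j\le u_j^*$ by induction on the depth, and hence $\rho_jR_j\le v_j\le d_j^*$.
They also imply $R_j+(\sigma_j/\djE)\rho_jR_j\le1-\delta_j$, which rearranges to $R_j\le C_j$.
Conversely, under~\eqref{eq:closed} the choice $u_j=u_j^*$, $v_j=\max\{u_j^*,\rho_jR_j\}$ satisfies~\eqref{eq:LP} and~\eqref{eq:cone}.

\section{Conclusions}
\label{sec:concl}
We derived the three capacity regions of~\cite{ACF} from the behavior of one link.
Secrecy forces the link to spend randomness in proportion to its message rate, and a fixed share of that randomness must reach the receiver and occupy transmission time.
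The topology only determines the traffic on each link and the supply of its sender.
One linear code, used on all links, meets the resulting bounds.

\appendices

\section{The Probability Estimate in Lemma~\ref{lem:code}}
\label{app:count}
For the analysis, continue the erasure process beyond slot $n$ until all rounds have ended.
A round lasts $1/(1-\delta)$ slots on average.
In each of the first $m_1$ rounds, the eavesdropper misses the receiver's pad with probability $\dE$, and the mean number of pads heard by at least one listener is
\begin{equation*}
1+\frac{\delta}{1-\delta}(1-\dE)=\frac{\dE}{\sigma}.
\end{equation*}
In any later round, she misses the repeated packet with probability $\sum_{t\ge1}\delta^{t-1}(1-\delta)\dE^t=\sigma$.
Using~\eqref{eq:time} in the first line and~\eqref{eq:sec} in the last, we obtain
\begin{align*}
\mathbb{E}[\text{slots used}]&=\tfrac{m+N}{1-\delta}\le\theta n+O(1),\\
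\mathbb{E}[\text{rows of }A]&=m_1\dE/\sigma+m_2\le\theta nv+O(1),\\
\mathbb{E}[\text{columns of }G']&=m_1\dE+m_2\sigma\ge\theta n\sigma v,\\
\mathbb{E}[\text{rows of }G']&=(1-\sigma)N\le\theta^2n\sigma v.
\end{align*}
Each count is a sum over $O(n)$ independent rounds, and each term is at most the length of its round, which is geometric.
By the Chernoff bound, for any fixed $\eta>0$ all four counts are within $\eta n$ of their means with probability $1-2^{-\Omega(n)}$.

Take $\eta$ small.
On this event, for large $n$, the rounds end within $n$ slots.
If $v=0$, then $m=0$ and almost surely neither matrix has any rows, so we are done.
If $v>0$, then on the same event each matrix has $\Omega(n)$ more columns than rows; recall that $A$ has $K\ge\lfloor nv\rfloor$ columns.

Now draw the entries of the $a_t$ and of $G$ uniformly, independently of each other and of the erasures.
Given the pattern, $A$ and $G'$ are uniform matrices.
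A uniform $x\times y$ matrix has dependent rows with probability at most $|\F|^{x-y}$, because each nontrivial combination of its rows vanishes with probability $|\F|^{-y}$.
So the probability of a bad pattern, averaged over the code, is $2^{-\Omega(n)}$.
Some fixed code does at least as well as the average.

\section{Proof of Lemma~\ref{lem:leak}}
\label{app:leak}
Here the link index is dropped and subscripts denote slots.
Let $O$ be $Y$, $Z$ or $(Y,Z)$, and let $p_O$ be $1-\delta$, $1-\dE$ or $1-\delta\dE$, respectively.
Given $P_i$, the output $O_i$ either reveals exactly $X_i$ or is constant, and the first case has probability $p_O$.
Put $Q_i=(Y^{i-1},Z^{i-1},T,P^{i-1})$.
By causality, $(P_i,\dots,P_n)$ is independent of $(X_i,Q_i)$.
Therefore
\begin{align*}
H(O^n\mid T,P)&=\sum_{i=1}^nH(O_i\mid O^{i-1},T,P)\\
&\ge\sum_{i=1}^nH(O_i\mid Q_i,P_i,\dots,P_n)\\
&=p_O\sum_{i=1}^nH(X_i\mid Q_i),
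\end{align*}
with equality when $O=(Y,Z)$.
The last sum does not depend on $O$.
The lemma follows, since $p_Y/p_{(Y,Z)}=\sigma/\dE$ and $p_Z/p_{(Y,Z)}=1-\sigma$.

\end{document}
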